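# A Short Proof of High-Probability Regret Bounds for Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits with i.i.d. action sets and obliviously chosen adversarial losses. Phoelich, Olkhovskaya and Van Erven [2026] showed that an efficient learner without knowledge of the context distribution can guarantee regret $O\big(d^3\sqrt{T\log K}\,\mathrm{polylog}(T/\delta)\big)$ with probability $1-\delta$, for $T$ rounds with at most $K$ actions in dimension $d$. We give a short, elementary proof of this theorem using a different algorithm, and improve the bound to $O\big(d^{3/2}\sqrt{T\log(KT/\delta)}\big)$. The algorithm runs exponential weights with clipped loss estimates on stored contexts, and plays a softmax policy with nearly the same second moments. One inequality controls both the bias and the fluctuations of the estimates. The only results quoted without proof are Hoeffding's inequality and the covering number of a Euclidean ball.

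## 1 Introduction

In a linear contextual bandit problem, the learner repeatedly selects one action from a set of feature vectors, called the context, and sees only the loss of that action. If the loss is the same linear function in every round, high-probability regret bounds are classical, even for arbitrary contexts [Abbasi-Yadkori et al., 2011].

Our subject is the *adversarial* variant of Neu and Olkhovskaya [2020], where the linear function changes arbitrarily and the contexts are i.i.d. Given a simulator for the contexts, Dai et al. [2023] achieve expected regret $\tilde O(\sqrt{dT\log K})$. Without one, polynomial-time algorithms achieve expected regret $\tilde O(d^2\sqrt T)$ [Liu et al., 2023] and $\tilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ [Van Erven et al., 2025]. The first efficient high-probability guarantee is the main theorem of Phoelich et al. [2026, Theorem 1]: with probability at least $1-\delta$, the regret is

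$$O\big(d^3\sqrt{T\log K}\,\mathrm{polylog}(T/\delta)\big). \tag{1}$$

They reduce the problem to a misspecified linear bandit, solve that with an algorithm of Liu et al. [2024], and tune its parameters with a high-probability version of CORRAL. The tuning layer serves their extensions beyond i.i.d. contexts. Even without it, the argument needs uniform convergence for multiclass linear classifiers and the analysis of the linear bandit algorithm. The latter rests on self-concordant barriers, tail bounds for log-concave distributions, an adaptive bonus schedule and a strengthened Freedman inequality.

**Main Contributions** We prove (1) without any of these tools and under the same statistical assumptions. The proof also reduces $d^3$ to $d^{3/2}$, closing the gap to the in-expectation rate that Phoelich et al. point out in their conclusion. Our algorithm needs no simulator and runs in time polynomial in $d$, $K$ and $T$. We do not treat their additional theorems for non-stationary and mixing contexts.

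**Approach** A natural plan is to run exponential weights on each context, using least-squares loss estimates whose covariance matrix is computed from past contexts. This meets two obstacles.

First, the estimates are heavy-tailed. We clip them, and account for the clipping through their exponential moments. A multiplicative bonus then cancels the comparator's variance term by a single division.

Second, the policy depends on the stored contexts in a complicated way, so its empirical covariance need not be accurate. We therefore never play it. We play a softmax policy with nearly the same empirical second moments, taken from a fixed finite class of log-cardinality $\tilde O(d^2)$. A union bound over this class handles the dependence.

**Related Work** The closest algorithm is that of Liu et al. [2023]. Like Neu and Olkhovskaya [2020], they run one learner per context with a shared loss estimate. They also estimate the covariance from past contexts, add a quadratic bonus, and cover a policy class with $O(d^2)$ parameters. Their regularizer is the log-determinant barrier, and their bound holds in expectation. Variance bonuses go back to Auer et al. [2002] and Bartlett et al. [2008]. Appending a constant coordinate, as we do, follows Lee et al. [2020] and Zimmert and Lattimore [2022].

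From Van Erven et al. [2025], who build on Hanna et al. [2023], we take the idea of learning on a frozen sample and converting the result into simple policies. They match the mean action, as do Liu et al. [2026] for linear MDPs, whereas we match second moments. Our matching routine is coordinate descent for maximum entropy [Dudík et al., 2004]. Bounding the complexity of its output by its number of steps is the boosting argument of Trevisan et al. [2009].

Analyzing truncated estimates through exponential moments follows Catoni [2012]. Neu [2015] and Lattimore and Szepesvári [2020] use exponential moments of loss estimates to obtain high-probability regret bounds. Dai et al. [2023, 2024] develop other ways to handle large estimates in linear contextual problems.

## 2 Main Results

We fix the model and then state the guarantee.

### 2.1 General Setting

The loss vectors $\theta_1,\dots,\theta_T\in\mathbb R^d$ are fixed in advance and satisfy $\|\theta_t\|_2\le\sqrt d$. The contexts $\mathcal A_1,\dots,\mathcal A_T$ are drawn independently from an unknown distribution $Q$. Each is a nonempty set of at most $K$ actions, and every action $a$ satisfies $\|a\|_2\le1$ and $\ell_t(a):=\langle a,\theta_t\rangle\in[0,1]$ for all $t$. In round $t$ the learner sees $\mathcal A_t$, picks $a_t\in\mathcal A_t$ and observes $\ell_t(a_t)$. We write $\mathbb E_t$ for the expectation given the first $t-1$ rounds.

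A policy $\pi$ assigns to each context $\mathcal A$ a distribution $\pi(\cdot\mid\mathcal A)$ on $\mathcal A$, whose mean we denote by $\pi(\mathcal A)$. The regret against $\pi$ is

$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(\mathcal A_t))\big).$$

### 2.2 High-Probability Regret Bound

Throughout, $\delta\in(0,1)$ and

$$D=d+1,\qquad \Lambda=\ln(2DKT/\delta).$$

**Theorem 1.** *For every fixed policy $\pi$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\pi)\le 120\sqrt{D^3\,T\Lambda}.$$

*The algorithm uses $\mathrm{poly}(d,K,T)$ arithmetic operations.*

The theorem applies to the optimal policy $\pi^*(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,\sum_t\theta_t\rangle$, which is fixed because the adversary is oblivious. The regret is always at most $T$, so to simplify the bound we may assume $d\le T$. For $K,T\ge2$ it then reads $O\big(d^{3/2}\sqrt{T\log(KT/\delta)}\big)$, which implies (1).

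## 3 Algorithm

We append a coordinate $1$ to every action and a coordinate $0$ to every $\theta_t$, which leaves the losses unchanged. From now on, actions lie in $[-1,1]^D$ and have norm at most $\sqrt2$. The last basis vector $e_D$ satisfies $\langle e_D,a\rangle=1$ and $\langle e_D,\theta_t\rangle=0$.

The algorithm works in doubling epochs. For $N=1,2,4,\dots$ with $N<T$, epoch $N$ consists of the rounds $\mathcal T=\{N+1,\dots,\min(2N,T)\}$, and its *sample* is $\mathcal A_1,\dots,\mathcal A_N$. For a function $g$ of the action, define

$$\mathbb E_\pi[g]=\mathop{\mathbb E}_{\mathcal A\sim Q}\sum_{a\in\mathcal A}\pi(a\mid\mathcal A)g(a),\qquad \widehat{\mathbb E}_\pi[g]=\frac1N\sum_{i=1}^N\sum_{a\in\mathcal A_i}\pi(a\mid\mathcal A_i)g(a),$$

and let $\widehat H(\pi)=\widehat{\mathbb E}_\pi[aa^\top]$. The empirical quantities only require $\pi$ to be defined on the sample.

### 3.1 Algorithm Description

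Let $\mathrm{clip}(x)$ be the point of $[-\frac13,\frac13]$ nearest to $x$, and set

$$h(x)=\exp(\mathrm{clip}(x)).$$

Then $h(-x)=1/h(x)$ and $0<h\le\frac32$.

> **Algorithm 1: Clipped exponential weights on stored contexts**
>
> Play arbitrarily in round 1. In each epoch $N$, set $\eta=\sqrt{D\Lambda/N}$. If $\eta>\frac13$, play arbitrarily throughout the epoch. Otherwise, set $w_{N+1}(a)=1$ for every action $a$ in the sample, and for each $t\in\mathcal T$:
>
> 1. On each sample context, let $p_t(a\mid\mathcal A_i)\propto w_t(a)$. Set $\Sigma_t=\widehat H(p_t)+\frac1NI$.
> 2. Obtain $\pi_t$ by running Algorithm 2 on $p_t$.
> 3. Observe $\mathcal A_t$, play $a_t\sim\pi_t(\cdot\mid\mathcal A_t)$, and set $\hat\theta_t=\Sigma_t^{-1}a_t\,\ell_t(a_t)$.
> 4. For every action $a$ in the sample, set $w_{t+1}(a)=w_t(a)f_t(a)$, where
> $$f_t(a)=\big(1+b_t(a)\big)\,h\big(-\eta\langle a,\hat\theta_t\rangle\big),\qquad b_t(a)=4\eta^2\,a^\top\Sigma_t^{-1}a.$$

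### 3.2 Moment-Matching Subroutine

Every matrix $W\in\mathbb R^{D\times D}$ defines a softmax policy on all contexts by $\pi_W(a\mid\mathcal A)\propto\exp(a^\top Wa)$.

> **Algorithm 2: Moment matching**
>
> Input: a policy $p$ on the sample. Set $W=0$ and $\tau=1/(DN)$.
>
> While some entry of $\widehat H(\pi_W)-\widehat H(p)$ exceeds $\tau$ in absolute value, take the first such entry $(j,k)$. Decrease $W_{jk}$ by $\tau$ if the entry is positive, and increase $W_{jk}$ by $\tau$ otherwise.
>
> Return $\pi_W$.

**Lemma 2.** *Algorithm 2 stops after at most $2D^2N^2\ln K$ updates, and its output satisfies*

$$\|\widehat H(\pi_W)-\widehat H(p)\|_{\mathrm{op}}\le 1/N.$$

*The final matrix $W$ lies in a set $\mathcal W$ that depends only on $D$, $N$ and $K$, with $|\mathcal W|\le(4D^2N^2K)^{D^2}$.*

The proof is in Appendix A.

### 3.3 Computational Efficiency

Evaluating $\widehat H(\pi_W)$ takes $O(NKD^2)$ operations, counting an exponential as one operation. By Lemma 2, the whole run takes $O(d^4T^4K\ln(2K))$ operations, plus one draw per round from an explicit distribution on at most $K$ points.

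Like the efficient algorithm of Liu et al. [2023], ours reads each context as a list of actions. The implementation of Phoelich et al. [2026] instead assumes a description of $\mathrm{conv}(\mathcal A_t)$ by linear constraints. That is preferable when few constraints describe exponentially many actions.

## 4 Analysis

We first derive Theorem 1 from a bound for one epoch. We then state two probabilistic lemmas and use them to prove that bound.

### 4.1 Regret bound for one epoch

**Lemma 3.** *Fix a policy $\pi$ and an epoch $N$. With probability at least $1-\delta/T$,*

$$\sum_{t\in\mathcal T}\big(\ell_t(a_t)-\ell_t(\pi(\mathcal A_t))\big)\le34\,DN\eta=34\sqrt{D^3N\Lambda}.$$

*Proof of Theorem 1.* There are fewer than $T$ epochs, so Lemma 3 holds for all of them with probability at least $1-\delta$. The values of $\sqrt N$ form a geometric series with sum at most $(2+\sqrt2)\sqrt T$, and $34(2+\sqrt2)<117$. Round 1 adds at most $1$. The running time was bounded in Section 3.3. □

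### 4.2 Two probabilistic lemmas

The first is the usual Chernoff argument.

**Lemma 4.** *Let $X_1,\dots,X_n$ be positive, bounded random variables adapted to a filtration $(\mathcal F_i)$, and let $\mu_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$. For any $s>0$, with probability at least $1-\exp(-s)$,*

$$\sum_i\ln X_i\le\sum_i(\mu_i-1)+s.$$

*Proof.* The product $\prod_i(X_i/\mu_i)$ has mean one, so by Markov's inequality it exceeds $\exp(s)$ with probability at most $\exp(-s)$. Take logarithms and use $\ln\mu_i\le\mu_i-1$. □

The second lemma is all we need to know about the loss estimates.

**Lemma 5.** *Fix an epoch with $\eta\le\frac13$, and let $\varepsilon=6D\eta^2$. With probability at least $1-\delta/(3T)$ over the sample, the following holds for every $t\in\mathcal T$ and every vector $v$ with $\|v\|_2\le N$ that is determined by the first $t-1$ rounds:*

$$\mathbb E_t\Big[h\big(\langle v,a_t\rangle\,\ell_t(a_t)\big)\Big]\le1+v^\top\Sigma_t\theta_t+4\,v^\top\Sigma_tv+\varepsilon. \tag{2}$$

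If $\Sigma_t$ were the true second moment $\mathbb E_t[a_ta_t^\top]$, then (2) would follow from $h(x)\le1+x+4x^2$. The lemma says that using the sample costs only $\varepsilon$. Its proof, in Appendix B, combines Lemma 4 with a union bound.

### 4.3 Proof of Lemma 3

If $\eta>\frac13$, the regret in the epoch is at most $N\le3N\eta$. So assume $\eta\le\frac13$. All sums and products over $t$ range over $\mathcal T$. We will apply Lemma 4 to the positive, bounded variables

$$X_t=\frac13\Big(\exp\big(\eta\ell_t(a_t)\big)+\widehat{\mathbb E}_{p_t}[f_t]+\widehat{\mathbb E}_\pi[1/f_t]\Big).$$

**Bounding $\sum_t\ln X_t$ from below.** The total weight of a sample context $\mathcal A_i$ is initially at most $K$. In round $t$ it is multiplied by $\sum_{a'}p_t(a'\mid\mathcal A_i)f_t(a')$. The final weight of any $a\in\mathcal A_i$ is at most the final total, so

$$1\le K\prod_t\Big(\sum_{a'\in\mathcal A_i}p_t(a'\mid\mathcal A_i)f_t(a')\Big)\frac1{f_t(a)}.$$

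Take logarithms, and average over uniform $i$ and $a\sim\pi(\cdot\mid\mathcal A_i)$. By Jensen's inequality,

$$0\le\ln K+\sum_t\Big(\ln\widehat{\mathbb E}_{p_t}[f_t]+\ln\widehat{\mathbb E}_\pi[1/f_t]\Big).$$

Adding $\eta\sum_t\ell_t(a_t)$ to both sides and applying the AM–GM inequality gives

$$\eta\sum_t\ell_t(a_t)\le\ln K+3\sum_t\ln X_t. \tag{3}$$

**Bounding $\mathbb E_t[X_t]$ from above.** We work on the event of Lemma 5. For an action $a$ in the sample, take $v=\pm\eta\Sigma_t^{-1}a$, whose norm is at most $\sqrt2\,\eta N\le N$. Then (2) becomes

$$\mathbb E_t\big[h(\pm\eta\langle a,\hat\theta_t\rangle)\big]\le1\pm\eta\ell_t(a)+b_t(a)+\varepsilon.$$

With the plus sign, we divide by $1+b_t(a)$ and use $\ell_t(a)\ge0$. This removes the variance term, however large it is:

$$\mathbb E_t[1/f_t(a)]\le1+\eta\ell_t(a)+\varepsilon. \tag{4}$$

With the minus sign, we use $f_t(a)\le h(-\eta\langle a,\hat\theta_t\rangle)+\frac32b_t(a)$ to get

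$$\mathbb E_t[f_t(a)]\le1-\eta\ell_t(a)+\tfrac52b_t(a)+\varepsilon. \tag{5}$$

Here the variance term remains, but its average under $p_t$ is small:

$$\widehat{\mathbb E}_{p_t}[b_t]=4\eta^2\operatorname{tr}\big(\Sigma_t^{-1}\widehat H(p_t)\big)\le4D\eta^2.$$

Finally, take $v=\eta e_D$ in (2). No clipping occurs, because $\eta\ell_t(a_t)\in[0,\frac13]$. Since $\Sigma_te_D=\widehat{\mathbb E}_{p_t}[a]+e_D/N$, we have $e_D^\top\Sigma_t\theta_t=\widehat{\mathbb E}_{p_t}[\ell_t]$ and $e_D^\top\Sigma_te_D=1+1/N\le D$. Hence

$$\mathbb E_t\big[\exp(\eta\ell_t(a_t))\big]\le1+\eta\,\widehat{\mathbb E}_{p_t}[\ell_t]+4D\eta^2+\varepsilon. \tag{6}$$

Apply $\widehat{\mathbb E}_\pi$ to (4) and $\widehat{\mathbb E}_{p_t}$ to (5). Both averages commute with $\mathbb E_t$, because the sample and $p_t$ are determined before round $t$. When we add (6), the terms $\eta\widehat{\mathbb E}_{p_t}[\ell_t]$ cancel, leaving

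$$3\big(\mathbb E_t[X_t]-1\big)\le\eta\,\widehat{\mathbb E}_\pi[\ell_t]+14D\eta^2+3\varepsilon=\eta\,\widehat{\mathbb E}_\pi[\ell_t]+32D\eta^2. \tag{7}$$

**Combining.** Apply Lemma 4 to $(X_t)$ with $s=\ln(3T/\delta)$, and note that $\ln K+3s\le3\Lambda\le D^2\Lambda=DN\eta^2$. By (3) and (7), with probability at least $1-2\delta/(3T)$,

$$\sum_t\ell_t(a_t)\le\sum_t\widehat{\mathbb E}_\pi[\ell_t]+33\,DN\eta. \tag{8}$$

It remains to compare the loss of $\pi$ on the sample with its loss during the epoch. The difference is

$$\sum_t\widehat{\mathbb E}_\pi[\ell_t]-\sum_t\ell_t(\pi(\mathcal A_t))=\sum_{i=1}^N\Big(\frac1N\sum_t\ell_t(\pi(\mathcal A_i))\Big)-\sum_t\ell_t(\pi(\mathcal A_t)).$$

This has mean zero. It is a sum of at most $2N$ independent terms, one per context, each confined to an interval of length one. Hoeffding's inequality [Hoeffding, 1963] states that a sum of $n$ such terms exceeds its mean by $r>0$ with probability at most $\exp(-2r^2/n)$. So the difference is at most $\sqrt{N\Lambda}\le DN\eta$, except with probability at most $\exp(-\Lambda)\le\delta/(3T)$. Together with (8), this proves the lemma. □

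## 5 Conclusion

Clipping and moment matching suffice for a high-probability regret bound of order $d^{3/2}\sqrt{T\log(KT/\delta)}$ with i.i.d. contexts. A factor $d$ in this bound comes from the $D^2$ parameters of the softmax class, so a smaller class is a natural route to better dependence on the dimension. We leave open whether an equally short argument covers implicitly described action sets, or adapts to unknown drift and mixing rates as the algorithm of Phoelich et al. [2026] does.

## A Proof of Lemma 2

Consider the potential

$$G(W)=\frac1N\sum_{i=1}^N\ln\sum_{a\in\mathcal A_i}\exp(a^\top Wa)-\widehat{\mathbb E}_p[a^\top Wa].$$

We have $G(0)\le\ln K$. Also $G\ge0$, because a log-sum-exp is at least every weighted average of its arguments.

The derivative $\partial G/\partial W_{jk}$ is the $(j,k)$ entry of $\widehat H(\pi_W)-\widehat H(p)$. The second derivative $\partial^2G/\partial W_{jk}^2$ is an average of variances of $a_ja_k\in[-1,1]$, so it is at most $1$. Each update therefore lowers $G$ by at least $\tau^2-\tau^2/2=\tau^2/2$, and there are at most $m=\lfloor2D^2N^2\ln K\rfloor$ updates.

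At termination, every entry of $\widehat H(\pi_W)-\widehat H(p)$ has absolute value at most $\tau$, so its operator norm is at most $D\tau=1/N$. The final matrix lies in $\mathcal W=\tau\{-m,\dots,m\}^{D\times D}$. Since $\ln K\le K-1$, we have $2m+1\le4D^2N^2K$. □

## B Proof of Lemma 5

**A scalar inequality.** Let $\psi(x)=-\ln(2-h(x))$. The function $h$ is $\frac32$-Lipschitz and $2-h\ge\frac12$, so $\psi$ is $3$-Lipschitz. For any real $x$, with $c=\mathrm{clip}(x)$,

$$\psi(x)\le\exp(2c)-\exp(c)\le c+4c^2\le x+4x^2. \tag{9}$$

The first step is $-\ln(1-y)\le y+y^2$ for $y=h(x)-1\le\frac12$. The second uses $1+z\le\exp(z)\le1+z+z^2$ for $|z|\le1$. The third holds because the parabola $x+4x^2$ has its minimum at $-\frac18$, inside the clipping interval.

**Uniform convergence.** Fix $W\in\mathcal W$, $t\in\mathcal T$ and $v\in\mathbb R^D$, and write $x(a)=\langle v,a\rangle\,\ell_t(a)$. The variables

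$$Y_i=\sum_{a\in\mathcal A_i}\pi_W(a\mid\mathcal A_i)\big(2-h(x(a))\big),\qquad i=1,\dots,N,$$

are i.i.d., lie in $[\frac12,2]$, and have mean $2-\mathbb E_{\pi_W}[h(x)]$. By Jensen's inequality, $\sum_i\ln Y_i\ge-N\widehat{\mathbb E}_{\pi_W}[\psi(x)]$. Lemma 4 thus gives, with probability at least $1-\exp(-s)$,

$$\mathbb E_{\pi_W}[h(x)]\le1+\widehat{\mathbb E}_{\pi_W}[\psi(x)]+\frac sN. \tag{10}$$

A Euclidean ball of radius $R$ in $\mathbb R^D$ has an $r$-net with at most $(1+2R/r)^D$ points [Vershynin, 2018, Corollary 4.2.13]. So $\{v:\|v\|_2\le N\}$ has a $(1/N)$-net $\mathcal V$ with at most $(3N^2)^D$ points. Choose

$$s=\ln\frac{3T\,|\mathcal W|\,|\mathcal V|\,|\mathcal T|}{\delta}\le2(D^2+D+1)\Lambda\le\tfrac72D^2\Lambda,$$

where we used Lemma 2, $N<T$ and $D\ge2$. By a union bound, with probability at least $1-\delta/(3T)$, inequality (10) holds for all $W\in\mathcal W$, $t\in\mathcal T$ and $v\in\mathcal V$. We work on this event, which depends only on the sample.

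Moving $v$ by at most $1/N$ changes $x(a)$ by at most $\sqrt2/N$. It therefore changes the two sides of (10) by a total of at most $(\frac32+3)\sqrt2/N<7/N$. Also $7\le\frac32D^2\Lambda$, since $D\ge2$ and $\Lambda\ge\ln4$. Using (9) and $D^2\Lambda/N=D\eta^2$, we obtain

$$\mathbb E_{\pi_W}[h(x)]\le1+\widehat{\mathbb E}_{\pi_W}[x+4x^2]+5D\eta^2 \tag{11}$$

simultaneously for all $W\in\mathcal W$, $t\in\mathcal T$ and $\|v\|_2\le N$.

**Specializing to the played policy.** Given the first $t-1$ rounds, $v$ and $\pi_t$ are fixed and $\mathcal A_t\sim Q$. So the left side of (2) equals $\mathbb E_{\pi_t}[h(x)]$. By Lemma 2, $\pi_t=\pi_W$ for some $W\in\mathcal W$, and hence (11) applies.

Lemma 2 also shows that $\Delta=\Sigma_t-\widehat H(\pi_t)$ satisfies $0\preceq\Delta\preceq\frac2NI$. Using $\ell_t(a)^2\le1$ and completing the square,

$$\begin{aligned}
\widehat{\mathbb E}_{\pi_t}[x+4x^2]&\le v^\top\widehat H(\pi_t)\theta_t+4v^\top\widehat H(\pi_t)v\\
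&=v^\top\Sigma_t\theta_t+4v^\top\Sigma_tv-\big(2v+\tfrac14\theta_t\big)^\top\Delta\big(2v+\tfrac14\theta_t\big)+\tfrac1{16}\theta_t^\top\Delta\theta_t\\
&\le v^\top\Sigma_t\theta_t+4v^\top\Sigma_tv+\frac d{8N}.
\end{aligned}$$

Since $d/(8N)\le D\eta^2$, substituting this into (11) gives (2). □
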